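\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{tikz}

\newcommand{\E}{\mathbb{E}}
\newcommand{\n}{{(n)}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Unbiasedness of the extended alive particle filter using insertion of a path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the extended alive particle filter (APF) of Kudlicka, Murray, Ronquist and Sch\"on and give a short proof that its marginal likelihood estimator is unbiased. Earlier proofs first find the mean of a randomly stopped average, by a negative binomial series or by exchangeability, and then carry the result through time by induction. Our proof needs neither step. Following the extended-space approach to particle Markov chain Monte Carlo, we generate a run of the filter in a second way: given a path, we stop each time step one alive particle early and insert the state of the path at a random position. The denominators of the estimator count the available positions, and the theorem follows by comparing two products. The proof covers arbitrary nonnegative weights and any number of particles, and does not assume that the filter terminates.
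\end{abstract}

\section{Introduction}

A particle filter breaks down if all of its particles receive zero weight. This is a practical concern in rare-event simulation, approximate Bayesian computation and probabilistic programming. The alive particle filter (APF) responds by simulating until a prescribed number of particles have positive weight. For weights that are zero or one, unbiased likelihood estimators were obtained by \citet{amrein2011} and \citet{delmoral2015}. \citet{kudlicka2019} extended the filter to general weights and proved that the estimator remains unbiased, which is the property needed in particle Markov chain Monte Carlo.

Several proofs of such results are available. \citet{kudlicka2019} derive the distributions of an accepted particle and of the number of propagations, sum a negative binomial series, and finish with an induction modeled on \citet{pitt2012}. \citet{kudlicka2020} take the same route for rejection control. \citet{delmoral2015} combine a lemma about one time step with a martingale decomposition. The simplest earlier argument for general weights that we know is due to \citet{sherlock2026}, who replace the series by exchangeability and retain the structure of \citet{pitt2012}. Each of these proofs has two layers: a conditional expectation is computed for one randomly stopped step, and a recursion involving the likelihood of future observations joins the steps together.

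In this paper we prove the theorem of \citet{kudlicka2019} without either layer. We describe two ways of generating a run of the filter with one marked line of descent, and observe that the ratio of their densities is the estimator divided by the marginal likelihood. The only counting involved is that a list of $k$ entries has $k$ places in front of an entry.

The ingredients have precedents. Comparing a filter with a filter conditioned on a path is the method of \citet{andrieu2010}, and it is a known proof of unbiasedness when the number of propagations is fixed \citep[e.g.,][]{maddison2017,naesseth2019}. \citet{delmoral2015} bring the APF into that framework after proving unbiasedness separately. The construction closest to ours is the twisted alive filter of \citet{persing2013}, in which one special particle per step counts toward the quota and receives a uniform index other than the last. It serves to reduce variance for indicator weights, and the unbiasedness of the APF is quoted there from earlier work. For a single rejection sampler with extra loops, an auxiliary-variable derivation of the weight is given by \citet{lipkin2025}. Our contribution is to show that inserting a whole path proves the theorem for general weights directly. We use no result from these papers.

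Section~\ref{sec:background} recalls the model and the filter, Section~\ref{sec:methods} describes the two constructions, and Section~\ref{sec:conclusion} discusses the outcome. The proof is in Appendix~\ref{sec:proof}.

\section{Background}
\label{sec:background}

\subsection{State space model}

The model is
\begin{equation*}
x_0 \sim p(x_0), \qquad x_t \sim f_t(x_t|x_{t-1}), \qquad y_t \sim g_t(y_t|x_t), \qquad t=1,\dots,T.
\end{equation*}
The observations $y_{1:T}$ are fixed, and each $g_t(y_t|\cdot)$ is a measurable function with values in $[0,\infty)$, not necessarily bounded. We write
\begin{equation*}
p(x_{0:T},y_{1:T}) = p(x_0)\prod_{t=1}^T f_t(x_t|x_{t-1})\,g_t(y_t|x_t),
\qquad
p(y_{1:T}) = \int p(x_{0:T},y_{1:T})\,dx_{0:T},
\end{equation*}
and $p(y_t|x_{t-1})=\int f_t(x|x_{t-1})\,g_t(y_t|x)\,dx$. Like \citet{kudlicka2019} we work with densities, taken with respect to $\sigma$-finite measures. Appendix~\ref{sec:kernels} translates the notation to arbitrary transition kernels.

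\subsection{Extended alive particle filter}

Fix $N\ge1$. The APF (Algorithm~\ref{alg:apf}) builds one list for each time $t=0,\dots,T$. Entry $n$ of list $t$ has a state $x_t^\n$ and a weight $w_t^\n$, equal to $1$ for $t=0$ and to $g_t(y_t|x_t^\n)$ otherwise. An entry is \emph{alive} if its weight is positive. The first $N_t$ entries are the \emph{particles}, and $W_t$ denotes their total weight. For $t\ge1$ an entry is a pair $(a,x)$, consisting of the index of a parent and a state, drawn from
\begin{equation*}
r_t(a,x) = \frac{w_{t-1}^{(a)}}{W_{t-1}}\, f_t\left(x\middle|x_{t-1}^{(a)}\right), \qquad a=1,\dots,N_{t-1}.
\end{equation*}

\begin{algorithm}[ht]
\caption{Extended alive particle filter (APF).}
\label{alg:apf}
\begin{algorithmic}
\State draw $N$ entries independently from $p(x_0)$; $N_0\gets N$
\For {$t=1$ \textbf{to} $T$}
    \State draw entries independently from $r_t$ until $N+1$ are alive
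    \State $P_t\gets$ the number of entries drawn; $N_t\gets P_t-1$
\EndFor
\end{algorithmic}
\end{algorithm}

\citet{kudlicka2019} discard the entries of weight zero, whereas we leave them in the list. This changes only the numbering: such entries are never chosen as parents, and $W_t$ is the total weight of the first $N$ alive entries. Since $W_0=N_0$, their estimator is
\begin{equation}
\label{eq:estimator}
\widehat Z = \prod_{t=1}^T \frac{W_t}{P_t-1} = \prod_{t=0}^T \frac{W_t}{N_t}.
\end{equation}
If no particle can have an alive child, the filter runs forever, and we set $\widehat Z=0$. This convention plays no role when the acceptance probabilities are positive, as the original proof implicitly assumes.

\section{Methods}
\label{sec:methods}

\subsection{From a run to a path}

A \emph{run} consists of a list of $N$ initial states followed by $T$ lists, each of which ends with its $(N+1)$-th alive entry. In a \emph{marked run}, one alive particle in every list is marked, and each marked particle is the parent of the next. The marked states form the \emph{marked path} $x^*_{0:T}$, with weights $w^*_{0:T}$.

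The first way to generate a marked run is to execute the APF, choose a final particle $n$ with probability $w_T^\n/W_T$, and mark it together with its ancestors.

\subsection{From a path to a run}

The second way starts from the path and builds the run around it (Algorithm~\ref{alg:insert}). The path supplies one alive entry for each list, so we draw one fewer. Inserting at position $b$ shifts the entries from position $b$ onward one place to the right (Figure~\ref{fig:insert}). The distribution $r_t$ is computed from the completed list $t-1$, including its marked entry.

\begin{algorithm}[ht]
\caption{APF with an inserted path.}
\label{alg:insert}
\begin{algorithmic}
\State \textbf{Input:} a path $x^*_{0:T}$ with positive weights
\State draw $N-1$ entries independently from $p(x_0)$; $N_0\gets N$
\State insert $x_0^*$ at position $b_0\sim\operatorname{Uniform}\{1,\dots,N_0\}$ and mark it
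\For {$t=1$ \textbf{to} $T$}
    \State draw entries independently from $r_t$ until $N$ are alive
    \State $N_t\gets$ the number of entries drawn
    \State insert $(b_{t-1},x_t^*)$ at position $b_t\sim\operatorname{Uniform}\{1,\dots,N_t\}$ and mark it
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\foreach \k/\col in {1/white,2/black,3/white,4/white,5/black} {
    \draw[fill=\col] (0.6*\k,0) circle (0.12);
    \draw[->] (0.6*\k-0.3,-0.55) -- (0.6*\k-0.3,-0.2);
}
\draw[->] (3.8,0.1) -- (5.8,0.1) node[midway,above]{\small Insertion};
\draw[->] (5.8,-0.1) -- (3.8,-0.1) node[midway,below]{\small Deletion};
\foreach \k/\col in {1/white,2/black,3/white,4/black,5/white,6/black} {
    \draw[fill=\col] (6+0.6*\k,0) circle (0.12);
}
\draw (8.4,0) circle (0.2);
\end{tikzpicture}
\caption{One list with $N=2$ and $P_t=6$. Alive entries are black and the marked entry is circled. The small arrows show the $P_t-1=5$ places available for insertion.}
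\label{fig:insert}
\end{figure}

The unmarked entries contribute the same factors to the densities of the two constructions. The first selects the marked particle of list $t$ with probability $w_t^*/W_t$, while the second places it with probability $1/N_t$. Multiplying by \eqref{eq:estimator} exchanges one set of denominators for the other. Appendix~\ref{sec:proof} writes this out to obtain $\E[\widehat Z]=p(y_{1:T})$.

\section{Discussion and conclusion}
\label{sec:conclusion}

We proved the unbiasedness of the extended APF from the product rule for densities, one bijection and Tonelli's theorem. We did not need the distribution of $P_t$ or of an accepted particle, exchangeability given a stopping time, or a recursion for conditional expectations. The proof also accounts for the form of the algorithm: the extra particle keeps the end of a list in place when the marked particle is deleted, and $P_t-1$ counts the ways to put it back. We have treated only the stopping rule of the APF, whereas \citet{sherlock2026} cover a wider family.

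The argument gives more than the mean of $\widehat Z$. Multiplying the identity \eqref{eq:key} by a measurable function $h\ge0$ of the marked path before integrating yields
\begin{equation*}
\E\left[\widehat Z\,h(x^*_{0:T})\right] = \int h(x_{0:T})\,p(x_{0:T},y_{1:T})\,dx_{0:T},
\end{equation*}
where an execution that does not finish contributes zero. Thus the marked path, weighted by $\widehat Z$, is properly weighted for the posterior distribution of the whole trajectory.

\appendix

\section{Proof of unbiasedness}
\label{sec:proof}

To integrate over marked runs means to sum over their \emph{shapes} (list lengths, parent indices and positions of the marks) and to integrate over their states. The density of a finished execution of either algorithm is the product of one factor per draw, since the draws determine when to stop. For a marked run, let $R$ be the product of the factors of all \emph{unmarked} entries: $p(x)$ for an entry $x$ of list $0$, and $r_t(a,x)$ for an entry $(a,x)$ of list $t\ge1$.

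\begin{lemma}
\label{lemma:insert}
Let $x^*_{0:T}$ satisfy $g_t(y_t|x^*_t)>0$ and $p(y_t|x^*_{t-1})>0$ for $t=1,\dots,T$. Then $R/\prod_{t=0}^T N_t$ integrates to one over the marked runs with marked path $x^*_{0:T}$.
\end{lemma}

\begin{proof}
Algorithm~\ref{alg:insert} terminates almost surely, because a draw at time $t$ has positive probability of being an alive child of $x^*_{t-1}$.

Inserting an alive entry in front of any entry of a list that ends with its $N$-th alive entry gives a list that ends with its $(N+1)$-th. Conversely, deleting any alive entry but the last from a list of the second kind gives one of the first kind. So the algorithm outputs marked runs with marked path $x^*_{0:T}$, and each of these corresponds to exactly one sequence of draws, namely its unmarked entries and the positions of its marks. The former contribute $R$ and the latter $\prod_{t=0}^T 1/N_t$. Hence $R/\prod_{t=0}^T N_t$ is the probability density of the output.
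\end{proof}

\begin{theorem}[\citealp{kudlicka2019}]
For every $N\ge1$, the extended APF satisfies
\begin{equation*}
\E\left[\prod_{t=1}^T \frac{W_t}{P_t-1}\right] = p(y_{1:T}).
\end{equation*}
\end{theorem}

\begin{proof}
Execute the APF, choose a final particle with probability proportional to its weight, and mark it and its ancestors. The density of the marked run is
\begin{equation*}
q = R \times p(x_0^*) \prod_{t=1}^T \left(\frac{w^*_{t-1}}{W_{t-1}}\, f_t(x^*_t|x^*_{t-1})\right) \times \frac{w^*_T}{W_T}.
\end{equation*}
Multiplying by \eqref{eq:estimator} cancels every $W_t$. Since $w_0^*=1$ and $w_t^*=g_t(y_t|x_t^*)$ for $t\ge1$, we are left with
\begin{equation}
\label{eq:key}
\widehat Z\, q = p(x^*_{0:T},y_{1:T}) \times \frac{R}{\prod_{t=0}^T N_t}.
\end{equation}
Integrate over all marked runs. The left side gives $\E[\widehat Z]$. On the right, Tonelli's theorem lets us integrate over the marked path last. Paths excluded by Lemma~\ref{lemma:insert} contribute nothing: $p(x^*_{0:T},y_{1:T})$ vanishes if $g_t(y_t|x_t^*)=0$, and it vanishes for almost every $x_t^*$ if $p(y_t|x^*_{t-1})=0$. For all other paths the second factor integrates to one, which leaves $\int p(x^*_{0:T},y_{1:T})\,dx^*_{0:T}=p(y_{1:T})$.
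\end{proof}

\section{Transitions without densities}
\label{sec:kernels}

The transitions of a probabilistic program need not have densities with respect to a common measure. In that case only the reference measure in Appendix~\ref{sec:proof} changes.

Fix a shape, and let $\nu$ be the law of the states obtained by drawing each initial state from the initial distribution and each later state from the transition kernel at its parent, with independent draws. The parent of a marked state is marked, so by Fubini's theorem the marked states may be drawn first. Thus $\nu$ is the prior law of $x^*_{0:T}$, which does not depend on the shape, followed by a kernel $\nu(\cdot|x^*_{0:T})$ for the unmarked states.

Now omit the factors $p$ and $f_t$ from $R$. On the states that form a marked run of the given shape, the first construction has density $q=R\prod_{t=0}^T w_t^*/W_t$ with respect to $\nu$, and Algorithm~\ref{alg:insert} has density $R/\prod_{t=0}^T N_t$ with respect to $\nu(\cdot|x^*_{0:T})$. Lemma~\ref{lemma:insert} holds with the same proof, and \eqref{eq:key} reads
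\begin{equation*}
\widehat Z\,q=\prod_{t=1}^T g_t(y_t|x_t^*)\times\frac{R}{\prod_{t=0}^T N_t}.
\end{equation*}
Integrating as before shows that $\E[\widehat Z]$ is the prior mean of $\prod_{t=1}^T g_t(y_t|x_t)$, which is $p(y_{1:T})$.

\end{document}
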